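# Horizon-free Prior-independent Dynamic Auctions for Value-maximizing Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with production costs repeatedly sells to an impatient buyer, who maximizes value under return on investment (ROI) constraints and has a private value distribution. Deng and Zhang [2021] obtained regret $\tilde O(T^{2/3})$ against the first-best revenue over $T$ stages. We show that the minimax expected regret in their model is $\Theta(\min\{T,1/(1-\lambda)\})$, where $\lambda$ is the buyer's discount factor. For fixed $\lambda$, the regret is therefore bounded by a constant. Using fees to which the buyers commit in advance, we also obtain regret $O(\log(n+1)/(1-\lambda))$ in every equilibrium among $n$ buyers with private ROI targets.

## 1 Introduction

Many advertisers now delegate their bidding to software, which is instructed to collect as much value as possible while keeping the ratio of value to spending above a target. Such a bidder cares about money only through this ROI constraint. A seller who knows the bidder's value distribution and target can extract the first-best revenue, which is what the seller could earn by observing the values themselves [Balseiro et al., 2021].

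Deng and Zhang [2021] asked how much is lost when the distribution is unknown. Their mechanism collects nearly truthful samples from an impatient buyer and then prices according to the empirical distribution. Balancing the cost of the samples against the estimation error gives regret $O(T^{2/3}\log T)$ for a fixed discount factor. They asked whether this rate is optimal, and suspected that it essentially is for mechanisms that explore and then exploit. They also left open the cases of multiple buyers and of private targets.

### 1.1 Our results

We determine the optimal regret in their model. Let $H=\sum_{t=1}^T\lambda^{t-1}=\Theta(\min\{T,1/(1-\lambda)\})$.

Our main result is a mechanism with expected regret $O(H)$ (Theorem 1), together with an $\Omega(H)$ lower bound for all mechanisms (Theorem 2). Like the mechanism of Deng and Zhang, ours explores and then posts prices. It charges nothing for a zero bid after any history, and needs no advance knowledge of the horizon, costs or targets.

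The mechanism avoids sampling error by asking the buyer to describe her distribution. The difficulty is to reward an accurate description when she does not value money and the seller never sees her values. We use her ROI constraint to certify her mean value. After that, the item itself can serve as a currency of known worth.

The description makes the first bid a long message. When the cost $c$ and the target $\tau$ are constant, with $0<\tau c<1$, it is enough for the buyer to name a price and wait. This gives regret at most $1+c(1-\tau c)H$ (Theorem 3), while our lower bound is $c(1-\tau c)H/26$.

Finally, we consider $n$ buyers with private distributions and private, time-varying targets. We give a mechanism that has an equilibrium, and whose regret is $O(H\log(n+1))$ in every equilibrium (Theorem 4). For one buyer, its *realized* revenue is within $O(H)$ of the first-best with probability one. This mechanism uses voluntary but binding fees, which the model permits and which Theorems 1 and 3 do not need.

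### 1.2 Related work

The closest work is [Deng and Zhang, 2021], and we know of no earlier improvement of its bound. We take from it the model, the two-phase design, and the idea of posting the optimal price of Balseiro et al. [2021] with a safety margin. Golrezaei et al. [2021] learn posted prices for a buyer with budget and ROI constraints who approximately best responds round by round. Liu et al. [2026] obtain half of the first-best revenue when values are public and budgets and targets are private.

For utility-maximizing buyers, Amin et al. [2013] introduced regret against a discounting buyer and proved an $\Omega(H)$ lower bound. Delaying the use of a report is a standard way to weaken the incentive to distort it; see Haghtalab et al. [2022]. Zuo [2026] proves a $\Theta(H)$ bound for a utility maximizer with one fixed value, using menus whose precision improves geometrically. We use a similar precision schedule. However, those arguments rely on the buyer trading value against money, and our buyer's type is an entire distribution.

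Quadratic scoring rules go back to Brier [1950]. Asking buyers about a distribution unknown to the seller appears in Caillaud and Robert [2005], Azar et al. [2012] and Tang et al. [2026]. These works have monetary incentives, and either other buyers or an outside sample against which to check a report. Our single-buyer setting has neither. Further ideas are credited where we use them.

## 2 Preliminaries

**Dynamic mechanisms.** We use the model of Deng and Zhang [2021]. In each stage $t\in[T]$, the buyer submits a bid $b_t\in\mathbb R_+$. She receives a fraction $x_t\in[0,1]$ of an item and pays $p_t\ge0$, both determined by $b_1,\dots,b_t$. All rules and strategies are Borel measurable. When a bid specifies a tuple or a sequence, we fix a Borel bijection from $\mathbb R_+$ to the set of such messages, sending $0$ to the all-zero message.

**Buyer's incentives and behavior.** The values $v_t$ are drawn independently from a private non-atomic distribution $\mathcal D$ on $[0,1]$, with mean $\mu>0$. The targets $\tau_t\ge1$ and the discount factor $\lambda\in(0,1)$ are public. A strategy chooses $b_t$ as a function of $v_1,\dots,v_t$. It is *feasible* if
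$$\mathbb E[v_tx_t-\tau_tp_t\mid v_1,\dots,v_{t-1}]\ge0$$
for every stage and history. The buyer uses a feasible strategy that maximizes $\mathbb E\sum_t\lambda^tv_tx_t$. Our guarantees hold however she breaks ties. A mechanism must admit a feasible strategy for every $\mathcal D$. In all of ours, always bidding zero is feasible.

**First-best revenue and seller's goal.** The production cost is $c_t\in[0,1]$, and the revenue in stage $t$ is $R_t=p_t-c_tx_t$. Write
$$\kappa_t=\tau_tc_t,\qquad W(\theta)=\mathbb E_{v\sim\mathcal D}(v-\theta)^+.$$
The function $W$ is nonincreasing and $1$-Lipschitz. The first-best revenue is $\mathrm{OPT}=\sum_t\mathrm{OPT}_t$, where $\mathrm{OPT}_t=W(\kappa_t)/\tau_t$. The *regret* is $\mathrm{OPT}-\mathbb E\sum_tR_t$. Since $\mathrm{OPT}_t\le1-c_t$, we always have
$$\mathrm{OPT}_t-R_t\le1.\tag{1}$$

Set $L=\lceil1/(1-\lambda)\rceil$. From $\lambda\le e^{-(1-\lambda)}$ we get $\lambda^L\le1/2$ and $H\ge(1-1/e)\min\{T,1/(1-\lambda)\}$. In particular, $\min\{T,L\}\le4H$.

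**Posted prices.** Suppose that in a single stage with target $\tau$, the item is offered at price $q/\tau$. Let $V(q)\in[0,\mu]$ be the largest expected value that the buyer can feasibly obtain. The following is a version of Lemma 6 of Deng and Zhang [2021]. Its proof, and all others not given in the main text, are in Appendix A.

**Lemma 1.** *For each $q\ge0$, an optimal response exists, and all optimal responses buy with the same probability $z(q)$. Moreover:*

1. *If $y:[0,1]\to[0,1]$ satisfies $\mathbb E[(v-q)y(v)]\ge0$, then $z(q)\ge\mathbb E[y(v)]$.*
2. *If $q\le\mu$, then $V(q)=\mu$. If $q\ge\mu$, then $V(q)=qz(q)$.*

## 3 The Mechanism

The mechanism asks for forecasts of $W$ at several levels of precision. Let $J$ be a positive integer with $2^J\ge T$, or let $J=\infty$. For each integer level $1\le j\le J$, put
$$h_j=2^{-j},\qquad\Theta_j=\{0,h_j,2h_j,\dots,1-h_j\}.$$
A *forecast* $g$ specifies a number $g_j(\theta)\in\{0,h_j^2,2h_j^2,\dots,1\}$ for every level $j$ and every $\theta\in\Theta_j$. We set $g_j(\theta)=0$ for $\theta\ge1$. With sums taken over all levels $j$ and all $\theta\in\Theta_j$, define
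$$X_g(b)=\sum_{j,\theta}h_j^2\,g_j(\theta)\,\mathbb I[b>\theta],\qquad
C_g(b)=\sum_{j,\theta}h_j^2\Big(\theta\,g_j(\theta)\,\mathbb I[b>\theta]+\tfrac12g_j(\theta)^2\Big).$$
Since $|\Theta_j|=2^j$ and $\sum_{\theta\in\Theta_j}\theta=(2^j-1)/2$,
$$0\le X_g\le1,\qquad0\le C_g\le\sum_{j\ge1}\big(2^{-j}-\tfrac12 4^{-j}\big)=\tfrac56.\tag{2}$$
Figure 1 gives the mechanism.

---

Let $T_0=9L+3$.

1. **Report.** In stage 1, the bid specifies a claimed mean $r\in[0,1]$ and a forecast $g$. Nothing is allocated or charged.

2. **Certify.** In stage 2, if $b_2>0$, allocate the item and charge $r/\tau_2$. Otherwise, allocate and charge nothing in this and all later stages.

3. **Score.** For $t=3,5,\dots,2L+1$, allocate $x_t=\lambda rX_g(b_t)$ and $x_{t+1}=1-C_g(b_t)$, both free of charge. Then allocate and charge nothing through stage $T_0$.

4. **Exploit.** In stage $t>T_0$, let $j=j(t)=\min\{J,\lceil(t-T_0)/(6L)\rceil\}$ and $h=h_j$. Let $\theta$ be the least multiple of $h$ that is at least $\kappa_t$. Set
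$$\hat w=\big(g_j(\theta+h)-h^2\big)^+,\qquad
\hat z=\frac{\big(g_j(\theta)-g_j(\theta+h)\big)^+}{h}+2h,\qquad
q_t=\kappa_t+\frac{\hat w}{\hat z}.$$
If $b_t>0$, allocate the item and charge $q_t/\tau_t$. Otherwise, allocate and charge nothing.

**Figure 1:** A mechanism whose regret does not grow with the horizon.

---

Steps 1–3 form the exploration phase, which has to overcome three obstacles.

- A monetary score need not affect a value maximizer. Step 3 therefore charges her by withholding part of the next item, which she values at $\mu$ per unit in expectation.
- The seller does not know $\mu$. Understating it shrinks the allocations in step 3. Overstating it forces the buyer to decline step 2 with positive probability, which costs her more than she gains.
- The forecast determines future prices, so she wants to distort it. Each level is used only when discounting has made the gain from distorting it negligible.

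With $J=\infty$, the rules do not involve $T$. With the smallest finite $J$, the forecast has $O(T\log T)$ bits. In either case, $\tau_t$ and $c_t$ are used only in stage $t$.

## 4 Analysis of the Mechanism

Section 4.1 shows that an optimal buyer submits an accurate forecast. Section 4.2 converts accuracy into revenue, and Section 4.3 sums the losses. Until Section 4.3, we assume $T>T_0$.

### 4.1 The Exploration Phase

Consider a pair of stages $t,t+1$ in step 3. The allocation $x_{t+1}$ is fixed before $v_{t+1}$ is drawn. The pair therefore contributes at most $\lambda^{t+1}U(r,g)$ to the buyer's objective, where
$$U(r,g)=\mathbb E_{v\sim\mathcal D}\Big[\sup_{b\ge0}\big\{rvX_g(b)+\mu(1-C_g(b))\big\}\Big].$$
When the claimed mean is correct, $U$ is a quadratic score for the forecast.

**Lemma 2.** *For $r=\mu$, the supremum is attained at $b=v$, and*
$$U(\mu,g)=K-\frac\mu2\sum_{j,\theta}h_j^2\big(g_j(\theta)-W(\theta)\big)^2,$$
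*where $K$ does not depend on $g$. Furthermore, $U(r,g)$ is positive and nondecreasing in $r$, and $\frac\mu rU(r,g)<U(\mu,g)$ whenever $r>\mu$.*

*Proof.* We have
$$vX_g(b)-C_g(b)=\sum_{j,\theta}h_j^2\Big(g_j(\theta)(v-\theta)\mathbb I[b>\theta]-\tfrac12g_j(\theta)^2\Big).$$
The bid $b=v$ maximizes every summand. The expectation is then $\sum_{j,\theta}h_j^2\big(g_j(\theta)W(\theta)-\frac12g_j(\theta)^2\big)$, and completing the square gives the formula.

Positivity and monotonicity follow from (2). For $r>\mu$, (2) also gives
$$\frac\mu r\big(rvX_g(b)+\mu(1-C_g(b))\big)\le\mu vX_g(b)+\mu(1-C_g(b))-\frac\mu6\Big(1-\frac\mu r\Big).$$
Taking the supremum over $b$ and the expectation over $v$ proves the last claim. ∎

We next account for the buyer's interest in future prices. The total weight of the scoring pairs is
$$\Lambda=\sum_{\ell=1}^L\lambda^{2\ell+2}=\lambda^4\frac{1-\lambda^{2L}}{1-\lambda^2}\ge\frac38\cdot\frac{\lambda^4}{1-\lambda}.\tag{3}$$
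If she accepts in stage 2, her expected discounted value from stages $3,\dots,T$ is at most
$$Z(r,g)=\Lambda U(r,g)+\sum_{t=T_0+1}^T\lambda^tV(q_t(g)).$$
The prices depend on $g$ but not on $r$. This lets us treat the claimed mean separately from the forecast.

**Lemma 3.** *An optimal strategy exists. Under every optimal strategy, the following hold almost surely: the buyer accepts in stage 2, her forecast maximizes $Z(\mu,\cdot)$, and in each stage $t>T_0$ she buys with conditional probability $z(q_t)$ given the past.*

*Proof.* Each coordinate of $g$ has a finite range, and only finitely many coordinates affect the prices. By Lemma 2, the others can be optimized separately. Hence $Z^*=\max_gZ(\mu,g)$ is attained.

The buyer can report $r=\mu$ and a maximizing forecast, always accept in stage 2, bid her value in step 3, and respond optimally to each price. This strategy is feasible and has objective $\lambda^2\mu+Z^*$.

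Now take any feasible strategy and condition on $v_1$, which fixes $r$ and $g$. Let $a$ be the probability of accepting in stage 2. The ROI constraint in that stage gives $ra\le\mathbb E[v_2x_2\mid v_1]\le\mu$. The conditional objective is at most $\lambda^2\mu+aZ(r,g)$. By Lemma 2,
$$aZ(r,g)\le aZ(\mu,g)\quad\text{if }r\le\mu,\qquad\qquad aZ(r,g)\le\frac\mu rZ(r,g)<Z(\mu,g)\quad\text{if }r>\mu.$$
So $\lambda^2\mu+Z^*$ is the optimum. Since $Z^*>0$, attaining it requires $a=1$ and $Z(\mu,g)=Z^*$ almost surely. It also requires conditional value $V(q_t)$ in each stage $t>T_0$ almost surely, so Lemma 1 gives the last claim. ∎

Correcting one coordinate of the forecast improves the score, and changes prices only in the stages that use its level. Comparing the two effects gives the guarantee of the exploration phase.

**Lemma 4.** *If $g$ maximizes $Z(\mu,\cdot)$, then $|g_j(\theta)-W(\theta)|\le h_j^2$ for every level $j$ and every nonnegative multiple $\theta$ of $h_j$.*

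### 4.2 The Exploitation Phase

A seller who knew $\mathcal D$ would use $q=\mathbb E[v\mid v\ge\kappa_t]=\kappa_t+W(\kappa_t)/\Pr[v\ge\kappa_t]$. Step 4 replaces the probability by a difference quotient of $W$, and rounds both parts of the fraction in the buyer's favor. No smoothness of $\mathcal D$ is required.

**Lemma 5.** *If $g$ satisfies the conclusion of Lemma 4, then for every $t>T_0$ we have $0\le q_t-\kappa_t\le1$ and*
$$(q_t/\tau_t-c_t)\,z(q_t)\ge\mathrm{OPT}_t-7h_{j(t)}.$$

### 4.3 Putting Everything Together

Exploration takes $O(L)$ stages, and afterwards the loss bound halves every $6L$ stages. This gives our main theorem.

**Theorem 1.** *For every $\mathcal D$, all sequences of targets and costs, and every optimal strategy of the buyer, the mechanism in Figure 1 has regret at most*
$$\min\{T,\;51L+10\}=O\big(\min\{T,1/(1-\lambda)\}\big).$$
*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$ its revenue is at least*
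$$\mathrm{OPT}-51L-10-\sqrt{(T/2)\ln(1/\delta)}.$$

The square-root term reflects only the randomness of the sales. The mechanism in Section 6 removes it.

## 5 Tight Bounds in Stationary Environments

In this section, $\tau_t=\tau$ and $c_t=c$ for all $t$, and $\kappa=\tau c\in(0,1)$.

### 5.1 The Lower Bound

Consider one buyer whose value is always slightly above $\kappa$. Consider another, with the same mean, whose value is usually slightly below $\kappa$ and occasionally high. The seller should always serve the first and seldom serve the second. But the second can afford to imitate the first.

**Theorem 2.** *There are two non-atomic distributions, depending only on $\kappa$, such that for every mechanism and any optimal responses to it, the regret is at least $c(1-\tau c)H/26$ under one of them.*

Taking $\tau=1$ and $c=1/2$ gives regret at least $H/104$. Together with Theorem 1, this shows that the minimax regret is $\Theta(H)$.

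### 5.2 Naming a Price

When the ROI constraint binds, the buyer's value is proportional to her payment. If we scale her allocation by the seller's relative profit margin, her value becomes proportional to the seller's net revenue at that price. She then chooses the first-best price herself. Since she is impatient, the scaling can be implemented by a short delay. The alignment of objectives is in the spirit of Loeb and Magat [1979], and revealing a type through delay is familiar from bargaining [Admati and Perry, 1987].

---

1. In stage 1, let $q$ be the bid clipped to $[\kappa,1]$, and set $m=\dfrac{q-\kappa}{q(1-\kappa)}\in[0,1]$. Nothing is allocated or charged.

2. Choose $(y_2,\dots,y_T)$ of the form $(0,\dots,0,y,1,\dots,1)$, with $y\in[0,1]$, such that $\sum_{t=2}^T\lambda^ty_t=m\sum_{t=2}^T\lambda^t$.

3. In stage $t\ge2$, if $b_t>0$, allocate $y_t$ and charge $y_tq/\tau$. Otherwise, allocate and charge nothing.

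**Figure 2:** The buyer names a price, and a lower price means a longer wait.

---

**Theorem 3.** *For every $\mathcal D$, the buyer has an optimal strategy in the mechanism of Figure 2. Under every such strategy, the regret is at most $1+c(1-\tau c)H\le1+H/4$.*

## 6 Multiple Buyers with Private Targets

Now let there be $n$ buyers with the common discount factor $\lambda$. Buyer $i$ has targets $\tau_{i,t}\ge1$ and values $v_{i,t}$ drawn from a non-atomic distribution $\mathcal D_i$ on $[0,1]$ with mean $\mu_i$. Values are independent across buyers and stages. The seller knows neither the distributions nor the targets, and allocates at most one unit per stage. With $u_{i,t}=v_{i,t}/\tau_{i,t}$, the first-best revenue is
$$\mathrm{OPT}_t=\mathbb E\big(\max_iu_{i,t}-c_t\big)^+,$$
and (1) still holds.

As in Section 2, a buyer's bids are functions of her own past and present values. Her ROI constraints condition on her own past values. An *equilibrium* is a profile in which each strategy is feasible and optimal given the others, for the given distributions, targets and costs.

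The mechanism in Figure 3 rewards pledges of future fees with early allocations. It combines a two-part tariff [Oi, 1971] with allocations that increase with payments, as in Braverman et al. [2021]. A small strongly truthful component [Fiat et al., 2013] excludes the bad equilibria of the second-price auction.

---

For $t\ge2$, let $\beta_t=(1-\sqrt\lambda)\lambda^{(t-2)/2}$ and $\eta_t=\min\{1,n\lambda^{(t-2)/6}\}$. Note that $\sum_{t\ge2}\beta_t=1$.

1. In stage 1, buyer $i$'s bid specifies a pledge $F_{i,t}\in[0,1]$ for each $L+1<t\le T$. Nothing is allocated or charged.

2. In each of stages $2,\dots,L+1$, buyer $i$ receives $\frac1n\sum_t\beta_tF_{i,t}$ free of charge.

3. In stage $t>L+1$:
   - Sell $1-\eta_t$ of the item in a second-price auction with per-unit bids $b_{i,t}$ and reserve $c_t$, breaking ties by index.
   - With $\bar b_{i,t}=\min\{b_{i,t},1\}$, give each buyer $i$ a further $\eta_t\bar b_{i,t}/n$ for a payment of $\eta_t\bar b_{i,t}^2/(2n)$.
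   - Charge each buyer $i$ her pledge $F_{i,t}$, whatever her current bid.

**Figure 3:** A mechanism for multiple buyers. It does not use their targets.

---

Fix a stage $t>L+1$ and the strategies of the buyers other than $i$. Let $p'_{i,t}$ be buyer $i$'s payment excluding the pledge, and define her *surplus* by
$$S_{i,t}=\mathbb E[u_{i,t}x_{i,t}-p'_{i,t}\mid v_{i,1},\dots,v_{i,t-1}].$$
Her ROI constraint is $F_{i,t}\le S_{i,t}$. Let $S^*_{i,t}\in[0,1]$ be her surplus when she bids $u_{i,t}$. This number does not depend on her history, because the other bids are independent of her values. The early reward makes her pledge almost all of $S^*_{i,t}$. To afford that pledge, she must bid almost truthfully.

**Lemma 6.** *Let $\delta_t=4n\lambda^{(t-2)/2}$. Every best response of buyer $i$ satisfies*
$$S^*_{i,t}-\delta_t\le F_{i,t}\le S_{i,t}\le S^*_{i,t}\quad\text{almost surely},\qquad\quad\mathbb E(\bar b_{i,t}-u_{i,t})^2\le2n\delta_t/\eta_t.$$

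Thus the allocation is nearly efficient, and the seller collects nearly all of the surplus.

**Theorem 4.** *The mechanism in Figure 3 has an equilibrium. In every equilibrium, its regret is at most*
$$B=\min\big\{T,\;L+1+54L(\lceil\log_2n\rceil+2)\big\}=O(H\log(n+1)).$$
*If $n=1$, then under every optimal strategy, the realized revenue is at least $\mathrm{OPT}-B$ with probability one.*

## 7 Conclusion

Not knowing a value maximizer's distribution costs the seller $\Theta(\min\{T,1/(1-\lambda)\})$, and a mechanism that explores and then posts prices attains this rate. The improvement makes full use of two assumptions of the model: the buyer optimizes exactly against her own distribution, and $\lambda$ is public. It does not settle the best rate for mechanisms that use bids only as samples of values. For multiple buyers, we do not know whether the factor $\log(n+1)$ or the binding pledges are necessary. Buyers who react to each other's past bids, and ROI constraints aggregated over stages, are further cases that our results do not cover.

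## A Omitted Proofs

*Proof of Lemma 1.* Let $Q$ be the quantile function of $\mathcal D$, and let $G(a)=\int_{1-a}^1Q(s)\,ds$. Every $y:[0,1]\to[0,1]$ with $\mathbb E[y]=a$ satisfies $\mathbb E[vy]\le G(a)$. Since $\mathcal D$ is non-atomic, a threshold rule attains equality, and the continuous function $G$ is strictly increasing.

Set $z(q)=\max\{a\in[0,1]:G(a)\ge qa\}$. If $\mathbb E[(v-q)y]\ge0$, then $G(\mathbb E[y])\ge q\,\mathbb E[y]$, so $\mathbb E[y]\le z(q)$. This proves part 1.

The threshold rule that buys with probability $z(q)$ is feasible, so $V(q)=G(z(q))$. By strict monotonicity of $G$, every optimal response buys with probability $z(q)$.

If $q\le\mu=G(1)$, then $z(q)=1$ and $V(q)=\mu$. If $q>\mu$, then $z(q)<1$, and continuity gives $G(z(q))=qz(q)$. This proves part 2. ∎

*Proof of Lemma 4.* For $\theta\ge1$, both quantities are zero. Suppose that $|g_j(\theta)-W(\theta)|>h^2$ for some $\theta\in\Theta_j$, where $h=h_j$. Replace this coordinate by an allowed value within $h^2/2$ of $W(\theta)$. By Lemma 2, the term $\Lambda U(\mu,g)$ increases by more than
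$$\frac{\Lambda\mu}{2}h^2\Big(h^4-\frac{h^4}{4}\Big)=\frac38\Lambda\mu h^6.$$
Prices change only in stages with $j(t)=j$. All of these satisfy $t\ge T_0+6L(j-1)+1=(6j+3)L+4$. Using $0\le V\le\mu$, $\lambda^L\le1/2$ and (3), the rest of $Z(\mu,g)$ decreases by at most
$$\frac{\mu\lambda^{(6j+3)L+4}}{1-\lambda}\le\frac{\mu h^6}{8}\cdot\frac{\lambda^4}{1-\lambda}\le\frac13\Lambda\mu h^6.$$
Since $1/3<3/8$, this contradicts the optimality of $g$. ∎

*Proof of Lemma 5.* Use the notation of step 4 of Figure 1, and define
$$y(v)=\min\{1,(v-\theta)^+/h\},\qquad z_0=\mathbb E[y(v)]=\frac{W(\theta)-W(\theta+h)}h,\qquad w=W(\theta+h).$$
The accuracy of the forecast gives
$$w-2h^2\le\hat w\le w,\qquad z_0\le\hat z\le z_0+4h.$$
Since $(v-\theta-h)^+\le y(v)$ on $[0,1]$, we have $w\le z_0$. Hence $q_t-\kappa_t=\hat w/\hat z\in[0,1]$.

Because $\theta\ge\kappa_t$, we also have $(v-\kappa_t)y(v)\ge(v-\theta-h)^+$. Therefore
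$$\mathbb E[(v-q_t)y(v)]\ge w-\hat wz_0/\hat z\ge0,$$
and Lemma 1 gives $z(q_t)\ge z_0$. It follows that
$$(q_t-\kappa_t)z(q_t)\ge\hat w-\frac{\hat w}{\hat z}(\hat z-z_0)\ge w-2h^2-4h\ge W(\kappa_t)-7h.$$
The last step uses $\theta+h\le\kappa_t+2h$, the Lipschitz property of $W$, and $h\le1/2$. Dividing by $\tau_t\ge1$ completes the proof. ∎

*Proof of Theorem 1.* By (1), the realized loss is at most $T$ under any strategy. This settles the case $T\le T_0$.

Suppose $T>T_0$. The first $T_0$ stages lose at most $9L+3$. By Lemmas 3–5, for $t>T_0$ we almost surely have $R_t\in[0,1]$ and
$$\mathbb E[R_t\mid v_1,\dots,v_{t-1}]\ge\mathrm{OPT}_t-7h_{j(t)}.$$
Each level $j<J$ is used in at most $6L$ stages. If $J$ is finite, level $J$ is used in at most $T$ stages and $h_J\le1/T$. Hence $\sum_{t>T_0}7h_{j(t)}\le42L+7$, and the regret is at most $51L+10$.

By the Azuma–Hoeffding inequality, $\sum_{t>T_0}R_t$ falls more than $s$ below the sum of these conditional means with probability at most $e^{-2s^2/T}$. Taking $s=\sqrt{(T/2)\ln(1/\delta)}$ gives the second claim. ∎

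*Proof of Theorem 2.* Set $s=\kappa(1-\kappa)/8$ and $\rho=3s/(1-\kappa+s)\le3\kappa/8$. Let $\xi$ be uniform on $[0,s]$. Independently, let $Y=1-s$ with probability $\rho$, and $Y=\kappa-2s$ otherwise. Then $\mathbb E[Y]=\kappa+s$. Let $\mathcal D$ and $\mathcal D'$ be the laws of
$$v=Y+\xi\qquad\text{and}\qquad v'=\kappa+s+\xi.$$
Both are non-atomic and supported in $[0,1]$. The support of $\mathcal D$ consists of the disjoint intervals $[\kappa-2s,\kappa-s]$ and $[1-s,1]$. So $v'$ is a function $\phi(v)$ of $v$, and $\mathbb E[v\mid\phi(v)]=\phi(v)$. Set $\phi=\kappa+s$ off the support.

Fix a mechanism and optimal strategies for $\mathcal D$ and $\mathcal D'$, with expectations denoted by $\mathbb E$ and $\mathbb E'$. Let $\mathcal R,\mathcal R'$ be the two regrets, and let $A,A'$ be the two expectations of $\sum_t\lambda^{t-1}v_tx_t$.

A buyer with distribution $\mathcal D$ can apply the strategy for $\mathcal D'$ to $\phi(v_1),\phi(v_2),\dots$. After any history, her conditional expected value and payment equal those of the imitated buyer, because $\mathbb E[v\mid\phi(v)]=\phi(v)$. The imitation is therefore feasible, and $A\ge A'$.

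The ROI constraint gives $\tau\mathbb E[R_t]\le\mathbb E[(v_t-\kappa)x_t]$. Thus
$$\tau\mathcal R\ge\sum_t\mathbb E\big[(v_t-\kappa)^+(1-x_t)+(\kappa-v_t)^+x_t\big],$$
and likewise for $\mathcal D'$. In particular,
$$\tau\mathcal R\ge s\sum_t\mathbb E\big[x_t\mathbb I[v_t<\kappa]\big],\qquad\tau\mathcal R'\ge s\sum_t\mathbb E'[1-x_t].$$
Since $\lambda^{t-1}\le1$, these imply
$$A\le\rho H+\kappa\tau\mathcal R/s,\qquad A'\ge\kappa(H-\tau\mathcal R'/s).$$
Combining with $A\ge A'$ yields $\tau(\mathcal R+\mathcal R')\ge s(1-\rho/\kappa)H\ge5sH/8$. Therefore
$$\max\{\mathcal R,\mathcal R'\}\ge\frac5{128}c(1-\tau c)H\ge\frac{c(1-\tau c)H}{26}.\qquad∎$$

*Proof of Theorem 3.* Assume $T\ge2$, since the case $T=1$ is immediate. After naming $q$, the buyer faces separate, scaled posted-price problems. Her optimal objective is
$$V(q)\sum_{t=2}^T\lambda^ty_t=\frac{\sum_{t=2}^T\lambda^t}{1-\kappa}\,f(q),\qquad\text{where }f(q)=(1-\kappa/q)V(q).$$
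If $W(\kappa)=0$, then $V(q)=0$ for all $q\ge\kappa$. Every $q$ is then optimal, and both the revenue and $\mathrm{OPT}$ are zero. So suppose $W(\kappa)>0$.

By Lemma 1, for $q<\mu$ we have $f(q)=(1-\kappa/q)\mu<\mu-\kappa\le W(\kappa)$. For $q\ge\mu$, we have
$$f(q)=(q-\kappa)z(q)=V(q)-\kappa z(q)\le W(\kappa).$$
At $q^*=\mathbb E[v\mid v\ge\kappa]\ge\mu$, part 1 of Lemma 1 gives $z(q^*)\ge\Pr[v\ge\kappa]$, so $f(q^*)=W(\kappa)$. Hence an optimal strategy exists, and every optimal strategy almost surely names a price with $(q-\kappa)z(q)=W(\kappa)$.

Condition on such a price. Then $m>0$ and $W(\kappa)\le q-\kappa$. Stage $t\ge2$ has expected revenue $y_tW(\kappa)/\tau$. The regret is therefore $(1+d)W(\kappa)/\tau$, where $d=\sum_{t=2}^T(1-y_t)$.

Let $t_0$ be the first stage with $y_{t_0}>0$. Then $\sum_{t\ge2}\lambda^t(1-y_t)\ge\lambda^{t_0}d$ and $\sum_{t\ge2}\lambda^ty_t\le\lambda^{t_0}H$. The ratio of these sums is $(1-m)/m$, so
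$$d\le H\,\frac{1-m}m=H\,\frac{\kappa(1-q)}{q-\kappa}.$$
Thus $dW(\kappa)\le\kappa(1-\kappa)H$, and the regret is at most $1+c(1-\tau c)H$. ∎

*Proof of Lemma 6.* We drop the indices $i,t$ where no confusion can arise. Bidding $u$ maximizes surplus in the second-price auction for every realization of the other bids. The surplus from the other component is
$$\frac{\eta}{n}\Big(u\bar b-\frac{\bar b^2}2\Big)=\frac{\eta}{2n}\big(u^2-(\bar b-u)^2\big).$$
Together with feasibility, this gives
$$F\le S\le S^*-\frac{\eta}{2n}\,\mathbb E\big[(\bar b-u)^2\mid v_{i,1},\dots,v_{i,t-1}\big].\tag{4}$$

Each unit of the pledge $F_{i,t}$ adds
$$a_{i,t}:=\frac{\mu_i\beta_t}{n}\sum_{s=2}^{L+1}\lambda^s\ge\frac{\mu_i\lambda^{(t+2)/2}}{2n(1+\sqrt\lambda)}\ge\frac{\mu_i\lambda^t}{\delta_t}\tag{5}$$
to the buyer's objective through step 2 of Figure 3.

Suppose that $F<S^*-\delta_t$ on a set of first-stage values of positive probability. On this set, let her pledge $S^*$ for stage $t$ and bid $u$ in that stage, keeping everything else unchanged. The constraint in stage $t$ holds with equality, and all other constraints remain satisfied. Conditional on each such first-stage value, she gains more than $\mu_i\lambda^t$ by (5), and loses at most $\mu_i\lambda^t$ in stage $t$. This contradicts optimality.

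Hence $F\ge S^*-\delta_t$ almost surely, and both claims follow from (4). ∎

*Proof of Theorem 4.* We first bound the revenue and then construct an equilibrium.

**Revenue.** Fix an equilibrium and a stage $t>L+1$, and drop the index $t$ from the stage variables. We show that the stage loses at most $9\eta$. If $\eta=1$, this follows from (1). Otherwise $\delta_t=4\eta^3/n^2$, and Lemma 6 gives
$$\sum_i\mathbb E(\bar b_i-u_i)^2\le8\eta^2,\qquad\sum_i\mathbb E[S_i-F_i]\le n\delta_t\le4\eta.$$

Treat the seller as bidder $0$, with $\bar b_0=u_0=c$. The winner $i'$ of the second-price auction maximizes $\bar b_i$ over $0\le i\le n$. If $i^*$ maximizes $u_i$ over the same range, then
$$u_{i^*}-u_{i'}\le\Big(2\sum_i(\bar b_i-u_i)^2\Big)^{1/2}.$$
Indeed, the left side is zero if $i'=i^*$, and is otherwise at most $|u_{i^*}-\bar b_{i^*}|+|\bar b_{i'}-u_{i'}|$. By Jensen's inequality, its expectation is at most $4\eta$.

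The other component allocates at most $\eta$ in total. Since $\mathrm{OPT}_t+c\le1$,
$$\mathbb E\sum_{i\ge1}(u_i-c)x_i\ge(1-\eta)(\mathrm{OPT}_t-4\eta)-\eta c\ge\mathrm{OPT}_t-5\eta.$$
The expected revenue equals the left side minus $\sum_i\mathbb E[S_i-F_i]$, so it is at least $\mathrm{OPT}_t-9\eta$.

When $n=1$ and $\eta<1$, we have $S^*\ge(1-\eta)\mathrm{OPT}_t$, and the second-price component exactly covers its cost. Thus, almost surely,
$$R_t\ge F-\eta c\ge(1-\eta)\mathrm{OPT}_t-\delta_t-\eta c\ge\mathrm{OPT}_t-5\eta.$$

Grouping the stages into blocks of length $6L$ gives
$$\sum_{t\ge2}\eta_t\le6L\sum_{k\ge0}\min\{1,n2^{-k}\}\le6L(\lceil\log_2n\rceil+2).$$
By (1), the first $L+1$ stages lose at most $L+1$, and all stages together lose at most $T$. Both revenue claims follow.

**Existence.** We use bids proportional to values, with the Lagrangian argument familiar from Aggarwal et al. [2019]. Fix $t>L+1$ and put $\bar k_i=1+\lambda^t\tau_{i,t}/a_{i,t}$, where $a_{i,t}$ is defined in (5). For $k\in\prod_i[1,\bar k_i]$, let $\sigma_i(k)\le1$ be buyer $i$'s surplus when each buyer $\ell$ bids $k_\ell u_{\ell,t}$. Ties, including ties with the reserve, have probability zero. So $\sigma_i$ is continuous by bounded convergence.

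By Brouwer's theorem, the map that sends each $k_i$ to $k_i+\sigma_i(k)$, clipped to $[1,\bar k_i]$, has a fixed point $k$. If $k_i=1$, buyer $i$ bids truthfully and $\sigma_i(k)\ge\eta_t\mathbb E[u_{i,t}^2]/(2n)>0$, which is impossible at a fixed point. Therefore
$$k_i>1,\qquad\sigma_i(k)\ge0,\qquad\sigma_i(k)=0\ \text{ unless }k_i=\bar k_i.\tag{6}$$
Let buyer $i$ pledge $\sigma_i(k)$ for stage $t$ and bid $k_iu_{i,t}$ in that stage. Doing this for every $t>L+1$ defines a feasible profile.

Now fix the other buyers' strategies. The objective of any strategy of buyer $i$ is
$$\sum_{t>L+1}\mathbb E\big[\lambda^tv_{i,t}x_{i,t}+a_{i,t}F_{i,t}\big].$$
For stage $t$, let $\nu=\lambda^t\tau_{i,t}/(k_i-1)\ge a_{i,t}$. A feasible strategy has $0\le F_{i,t}\le S_{i,t}$, so its $t$-th summand is at most
$$\mathbb E\big[\lambda^tv_{i,t}x_{i,t}+\nu S_{i,t}\big]=\nu\,\mathbb E\big[k_iu_{i,t}x_{i,t}-p'_{i,t}\big].$$
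Both components of the auction are truthful for a utility maximizer, so bidding $k_iu_{i,t}$ maximizes the right side. The proposed strategy attains this bound: it has $F_{i,t}=S_{i,t}$, and by (6), either $F_{i,t}=0$ or $\nu=a_{i,t}$. It maximizes every summand and is therefore a best response. ∎
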